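# AFFINE APPROXIMATION OF LIPSCHITZ SOLUTION SETS: A TOWER OF HEIGHT $2p-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far one must localize before a Lipschitz family of sets can be followed by an affine function of the parameter. Let $\Phi$ be a set-valued mapping from the unit ball of $\mathbb R^p$ into a Hilbert space, $1$-Lipschitz for the Hausdorff metric, and let $0<\varepsilon\le1$. We prove that an affine mapping stays within $\varepsilon r$ of $\Phi$ on some ball of radius $r\ge1/\operatorname{tow}_{2p-1}(C_p\varepsilon^{-2})$, where $\operatorname{tow}_k$ is the $k$-fold iterated exponential. In infinite dimensions and for small $\varepsilon$, this is optimal up to the value of $C_p$, already for solution sets of the systems of parametric mixed quasi-variational inclusions of Ding and Yao. The same tower is the correct scale in $L_q$ for $1<q\le2$. For $2<q<\infty$ and $p\ge2$, we construct a compact-valued Lipschitz mapping into $\ell_q$ whose relative error of affine approximation is bounded away from zero on all balls.

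2020 *Mathematics Subject Classification.* Primary 49J53; Secondary 46B80, 47J22, 49K40.

*Key words and phrases.* Sensitivity analysis, Quasi-variational inclusions, Lipschitz set-valued mappings, Quantitative differentiation, Uniform convexity.

## 1. Introduction

Sensitivity analysis asks two questions about a parametric problem. Do the solutions depend on the parameter in a Lipschitz way, and on which scale is this dependence approximately linear? For variational inequalities with single-valued data, the dependence on parameters was studied by Dafermos [3] and Yen [19] through projections, and by Robinson [18] through normal maps. With set-valued data the solution is no longer unique. Combining resolvents with theorems of Nadler [15] and Lim [14], Ding and Yao [6] answered the first question for a system of mixed quasi-variational inclusions in a Hilbert space: under their hypotheses the solution set is nonempty, closed and Lipschitz in the parameter. Their data need not have convex values, and every compact-valued Lipschitz mapping on a ball occurs as a solution mapping. Such a mapping may have no continuous selection, as $z\mapsto\{w\in\mathbb C:w^2=z|z|\}$ shows. Hence the second question cannot be settled simply by choosing a Lipschitz branch.

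For single-valued mappings the second question is the subject of quantitative differentiation. Using ultrapowers, Bates, Johnson, Lindenstrauss, Preiss and Schechtman [2] proved that a $1$-Lipschitz mapping from the unit ball of $\mathbb R^p$ into a uniformly convex space is within $\varepsilon r$ of an affine mapping on some ball whose radius $r$ is bounded below independently of the mapping. Li and Naor [13] found an explicit bound by a geometric argument. Hytönen, Li and Naor [9] improved it for UMD targets by Littlewood–Paley theory. Hytönen and Naor [10] used the heat flow to obtain $r\ge\exp(-\varepsilon^{-cp})$ for $\varepsilon\le1/2$, with $c$ depending only on the target. For set-valued mappings, Daniilidis and Quincampoix [4] proved Rademacher-type theorems for special classes with convex values in finite dimensions. We know of no published estimate of the radius for general Lipschitz set-valued mappings.

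In this paper we find that radius. Put $\operatorname{tow}_0(t)=t$ and $\operatorname{tow}_{k+1}(t)=2^{\operatorname{tow}_k(t)}$. For compact-valued mappings from the unit ball of $\mathbb R^p$ into an infinite-dimensional Hilbert space, and for small $\varepsilon$, the best radius that can be guaranteed lies between

$$\frac1{\operatorname{tow}_{2p-1}(C_p\varepsilon^{-2})}\qquad\text{and}\qquad\frac1{\operatorname{tow}_{2p-1}(c_p\varepsilon^{-2})}.$$

Thus every parameter after the first costs exactly two more exponentials, whereas one exponential suffices for single-valued mappings with any number of parameters. The result holds in every infinite-dimensional $2$-uniformly convex space, with constants depending also on the space (Theorem 3.4), and it is sharp within the class of systems of [6] (Theorem 3.5). Uniform convexity alone is not enough: the set-valued version of the theorem of [2] fails in $\ell_q$ for $2<q<\infty$ and $p\ge2$.

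The case $p=1$ rests on classical square-sum estimates, as in Pisier [16], Dorronsoro [7] and Jones [11]. For $p\ge2$ we choose a direction of almost maximal speed, a device familiar from Preiss [17], and extract a problem with one parameter fewer. The examples reverse this reduction. Their construction borrows wavelet thresholding from nonlinear approximation [5], and the passage from a Carleson condition to sparse sets from dyadic analysis [12]. Both are arranged here so that they use only the past of a moving parameter.

## 2. Preliminaries

All spaces are real. For a Banach space $X$, we write $2^X$ and $\mathcal C(X)$ for the families of its nonempty subsets and nonempty compact subsets, and $\tilde H$ for the Hausdorff distance. The Euclidean norm of $\mathbb R^p$ is $|\cdot|$, its closed balls are $\mathbb B(\lambda,r)$, and $\mathbb B=\mathbb B(0,1)$. A set-valued mapping $\Phi$ is $L$-Lipschitz if $\tilde H(\Phi(\lambda),\Phi(\lambda'))\le L|\lambda-\lambda'|$. We shall use the inequality

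$$\operatorname{tow}_k(t+1)\ge2\operatorname{tow}_k(t),\qquad k\ge1,\ t\ge0.\tag{2.1}$$

Let $H$ be a Hilbert space and let $\Omega\subset H$ be open. For $\lambda\in\Omega$, the system of parametric mixed quasi-variational inclusions (SPMQVI) of [6] asks for $(x,y)\in H\times H$ such that

$$\begin{cases}w_1\in N_1(a,b,c,d,\lambda)+M_1(g-m(x,\lambda),e,\lambda),\\ w_2\in y-x+\mu N_2(f,q,\lambda)+\mu M_2(y,s,\lambda).\end{cases}\tag{2.2}$$

Here $a,b,f,g,q,s$ are chosen in the values at $(x,\lambda)$ of compact-valued mappings $A,B,F,G,Q,S$, and $c,d,e$ are chosen in the values at $(y,\lambda)$ of compact-valued mappings $C,D,E$. The mappings $M_1,M_2$ are maximal monotone in their first argument. The set of solutions is denoted by $\mathrm{Sol}(\lambda)$. These letters keep this meaning only in Theorem 3.5 and its proof.

**Definition 2.1.** Let $\Phi:\mathbb B\to2^X$ and $\mathbb B(\lambda_0,r)\subset\mathbb B$ with $r>0$.

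(i) The ball is *$\varepsilon$-affine* for $\Phi$ if some affine $\alpha:\mathbb R^p\to X$ satisfies $d(\alpha(\lambda),\Phi(\lambda))\le\varepsilon r$ on it.

(ii) The ball is *$\eta$-bent* for $\Phi$ if for every $x\in\Phi(\lambda_0)$ there is a unit vector $\nu$ such that
$$\|x-\tfrac12(x_++x_-)\|\ge\eta r,\qquad\forall\,x_\pm\in\Phi(\lambda_0\pm r\nu).$$

(iii) $r_{p,X}(\varepsilon)$ is the supremum of all $r\in(0,1]$ such that every $1$-Lipschitz $\Phi:\mathbb B\to\mathcal C(X)$ has an $\varepsilon$-affine ball of radius at least $r$. It is $0$ if there is no such $r$.

**Remark 2.1.** An affine mapping preserves midpoints. Hence an $\eta$-bent ball is not $\varepsilon$-affine when $\varepsilon<\eta/2$.

**Definition 2.2.** $X$ is *$2$-uniformly convex* with constant $K\ge1$ if

$$\|x\|^2+K^{-2}\|y\|^2\le\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big),\qquad\forall\,x,y\in X.\tag{2.3}$$

Hilbert spaces satisfy (2.3) with $K=1$. For $1<q\le2$, the spaces $\ell_q$ and $L_q$ satisfy it with $K=(q-1)^{-1/2}$; see [1].

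**Lemma 2.1.** *Assume (2.3). If $\sigma,\sigma'>0$, $\|y\|\le\ell\sigma$, $\|y'\|\le\ell\sigma'$ and $\|y+y'\|\ge\ell(\sigma+\sigma')-\Delta$, then*
$$\Big\|\frac y\sigma-\frac{y'}{\sigma'}\Big\|^2\le\frac{4K^2\ell\Delta}{\min\{\sigma,\sigma'\}}.$$

*Proof.* Assume $\sigma\le\sigma'$, and put $v=y/\sigma$, $v'=y'/\sigma'$. From $y+y'=\sigma(v+v')+(\sigma'-\sigma)v'$ we get $\|(v+v')/2\|\ge\ell-\Delta/(2\sigma)$. By (2.3),
$$K^{-2}\|(v-v')/2\|^2\le\ell^2-\|(v+v')/2\|^2\le\ell\Delta/\sigma.\qquad\square$$

The next two notions carry the inductions for the positive and the negative result, respectively.

**Definition 2.3.** A *chain of length $n$* in $\mathbb R^p\times X$ is a sequence of nonempty sets $Z_0\subset\dots\subset Z_n$ with the following property: if $i<n$, $z\in Z_i$ and $|h|\le1$, then $z+(h,y)\in Z_{i+1}$ for some $y$ with $\|y\|\le1$.

**Definition 2.4.** Fix $2\le q<\infty$. Let $\mathcal P_p$ be the set of affine hyperplanes of $\mathbb R^p$, and let $Y_p=\ell_q(\mathbb Z\times\mathcal P_p)$. A vector $x\in Y_p$ with nonnegative coordinates is *$W$-adapted* to $\lambda\in\mathbb R^p$ on a set $\mathcal J\subset\mathbb Z$ of levels if

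(i) $x_{j,P}=0$ unless $j\in\mathcal J$ and $d(\lambda,P)\le W2^j$;

(ii) for each $j\in\mathcal J$, at most $W$ of the numbers $x_{j,P}$ are nonzero, and their sum is $2^j$.

An *$(N,W,L)$-model* on $\mathbb R^p$ is a mapping $\Psi:\mathbb R^p\to2^{Y_p}$ with two properties. Every $x\in\Psi(\lambda)$ is $W$-adapted to $\lambda$ on $\{0,\dots,N-1\}$. For every $x\in\Psi(\lambda)$ and every $\lambda'$, some $x'\in\Psi(\lambda')$ satisfies $\|x-x'\|\le L|\lambda-\lambda'|$.

Finally we need an expansion of Lipschitz curves in which each term is known before it becomes nonzero. A *path* is a $1$-Lipschitz mapping $\gamma:\mathbb R\to\mathbb R^p$ that vanishes on $(-\infty,0]$. An *$h$-cell* is an interval $[kh,(k+1)h)$ with $k\in\mathbb Z$. Derivatives of piecewise affine functions are taken from the right.

Let $\mathcal I$ be the family of intervals $I=[kh,(k+4)h]$, where $k\ge1$ is an integer and $h=h_I\in\{1,2,4,\dots\}$. For a path $\gamma$ put
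$$c_I=\gamma(kh)-2\gamma((k-1)h)+\gamma((k-2)h),\qquad d_I=\frac{|c_I|}{2h}\le1.$$
Let $\psi_I$ be the continuous function that vanishes outside $I$ and is affine on $h$-cells, and whose values at the three points of $h\mathbb Z$ interior to $I$ are $1,1,\frac12$ for even $k$ and $2,1,0$ for odd $k$. Then

$$|c_I\psi_I|\le4h_Id_I,\qquad|c_I\psi_I'|\le4d_I.\tag{2.4}$$

At a given point, at most four of the $\psi_I$ with a given $h_I$ are nonzero, and the same holds for the $\psi_I'$. The coefficient $c_I$ depends only on $\gamma$ up to the left endpoint of $I$.

**Lemma 2.2.** *There is an absolute constant $C$ such that the following hold for every path.*

(i) *For $h\in\{1,2,4,\dots\}$, the locally finite sum $\gamma_h=\sum_{h_I\ge h}c_I\psi_I$ satisfies $|\gamma_h-\gamma|\le3h$ and $|\gamma_h'|\le3$.*

(ii) *For every finite $\mathcal F\subset\mathcal I$, $\ \int|\sum_{I\in\mathcal F}c_I\psi_I'|^2\le C\sum_{I\in\mathcal F}d_I^2h_I$.*

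(iii) *Let $J$ be an interval of length $2T$, and let $\mathcal I(J)$ consist of the $I\in\mathcal I$ that meet $J$ and have $h_I\le T$. Then $\sum_{I\in\mathcal I(J)}d_I^2h_I\le CT$.*

*Proof.* For a function $f$, let $\Pi_hf$ be continuous, affine on $h$-cells, and equal to $2f((k-1)h)-f((k-2)h)$ at each point $kh$. Then $|\Pi_h\gamma-\gamma|\le3h$, $|(\Pi_h\gamma)'|\le3$, and $\Pi_h\gamma=0$ on $(-\infty,h]$. Put $r_I(t)=(t/h-k+1)_+$. Comparing second differences shows that $\gamma=\sum_{h_I=h}c_Ir_I$ on $h\mathbb Z$. Evaluation at the points of $h\mathbb Z$ gives $(\Pi_h-\Pi_{2h})r_I=\psi_I$. Hence $\Pi_h\gamma-\Pi_{2h}\gamma=\sum_{h_I=h}c_I\psi_I$. Telescoping gives $\gamma_h=\Pi_h\gamma$, and (i) follows.

Let $\chi_I=1_{[(k-1)h,kh)}-1_{[(k-2)h,(k-1)h)}$, so that $c_I=\int\gamma'\chi_I$. Let $(\phi_I)$ be either of the systems $(h_I^{1/2}\psi_I')$ and $(h_I^{-1/2}\chi_I)$. Each $\phi_I$ has mean zero, is constant on $h$-cells, is bounded by $2h^{-1/2}$, and vanishes outside $I^*=[(k-2)h,(k+4)h]$. If $h_{I'}\le h_I$, then
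$$|\langle\phi_I,\phi_{I'}\rangle|\le24(h_{I'}/h_I)^{1/2},$$
and this product is zero unless $(I')^*$ contains one of the seven points of $I^*\cap h_I\mathbb Z$. So each row of the Gram matrix has boundedly many nonzero entries at each scale, and its absolute row sums are uniformly bounded. By Schur's test and duality,
$$\Big\|\sum a_I\phi_I\Big\|_2^2\le C\sum|a_I|^2,\qquad\sum\Big|\int f\phi_I\Big|^2\le C\|f\|_2^2.$$
Both inequalities extend to $\mathbb R^p$-valued data by summing over coordinates. The first gives (ii). The second, applied to the restriction of $\gamma'$ to the $6T$-neighborhood of $J$, gives (iii). $\square$

## 3. Affine approximation and sensitivity analysis

**Theorem 3.1.** *Let $X$ be $2$-uniformly convex with constant $K$, and let $p\ge1$. There is $C=C(p,K)$ such that, for $0<\varepsilon\le1$, every $1$-Lipschitz $\Phi:\mathbb B\to2^X$ has an $\varepsilon$-affine ball of radius at least $1/\operatorname{tow}_{2p-1}(C\varepsilon^{-2})$.*

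*Proof.* We prove the following statement by induction on $p$.

$(*)_p$ *There is $C_p=C_p(K)$ such that, for $0<\varepsilon\le1$ and every chain of length $n\ge\operatorname{tow}_{2p-1}(C_p\varepsilon^{-2})$ in $\mathbb R^p\times X$, there are a ball of radius $r\ge1/\varepsilon$ and an affine mapping $\alpha$ with this property: for each $\lambda$ in the ball, some $(\lambda,x)\in Z_n$ satisfies $\|x-\alpha(\lambda)\|\le\varepsilon r$.*

The theorem follows by applying $(*)_p$ with $\varepsilon/2$, and with the least admissible $n$, to the chain
$$Z_i=\{(n\lambda,nx/2):|\lambda|\le i/n,\ x\in\Phi(\lambda)\}.$$
Indeed, the resulting ball lies in $n\mathbb B$, and rescaling gives an $\varepsilon$-affine ball of radius at least $1/n$.

*Step 1: one parameter.* Let $m=\lceil48K^2\varepsilon^{-2}\rceil$ and $C_1=99K^2$, so that $n>4^m$. After a translation, there is a $1$-Lipschitz $f:[0,4^m]\to X$, affine between consecutive integers, with $(i,f(i))\in Z_i$. For every real $t\in[0,4^m]$, one more step from $\lfloor t\rfloor$ gives $(t,x)\in Z_n$ with $\|x-f(t)\|\le2$.

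Consider the dyadic subintervals $I$ of $[0,4^m]$ of length at least $1$. Let $v_I$ be the slope of the chord of $f$ over $I$, and let $e_I$ be the uniform distance on $I$ between $f$ and this chord. If $|I|=1$, then $e_I=0$. If $|I|\ge2$, let $I^\pm$ be the halves of $I$ and put $\delta_I=\|v_{I^+}-v_I\|$. By (2.3) and telescoping, $\sum\delta_I^2|I|\le K^24^m$. Moreover $e_I\le\max\{e_{I^-},e_{I^+}\}+\delta_I|I|/2$. Since $(a+b)^2\le\frac32a^2+3b^2$, we get
$$\frac{e_I^2}{|I|}\le\frac34\Big(\frac{e_{I^-}^2}{|I^-|}+\frac{e_{I^+}^2}{|I^+|}\Big)+\frac34\delta_I^2|I|.$$
Summation yields $\sum e_I^2/|I|\le3K^24^m$. There are $m$ generations with $|I|\ge2^{m+1}$, so one of their intervals has $e_I/|I|\le K\sqrt{3/m}\le\varepsilon/4$. Its radius satisfies $r\ge2^m\ge4/\varepsilon$, and therefore $e_I+2\le\varepsilon r$. This proves $(*)_1$.

*Step 2: an almost extremal direction.* Let $p\ge2$ and assume $(*)_{p-1}$. Put
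$$M=24K,\quad\varepsilon'=\frac\varepsilon{2M},\quad m=\lceil\operatorname{tow}_{2p-3}(C_{p-1}\varepsilon'^{-2})\rceil,\quad Q=4^{m+1},\quad R=Q^3,\quad T_j=(2R)^j.$$
We have $T_{Q^2}\le2^{Q^3}=\operatorname{tow}_2(6m+6)$. By (2.1), the choice $C_p=4M^2C_{p-1}+5$ ensures $n\ge T_{Q^2}$.

For $0\le j\le Q^2$, call a real number $\ell$ *$j$-feasible* if, whenever $i+T_j\le n$, $z\in Z_i$ and $|h|=R^j$, there is $y$ with $\|y\|\le\ell R^j$ and $z+(h,y)\in Z_{i+T_j}$. The infimum $\ell_j$ of the $j$-feasible numbers lies in $[0,1]$. Hence $\ell_{j+1}\ge\ell_j-Q^{-2}$ for some $j<Q^2$. Fix this $j$ and put $\ell=\ell_j+Q^{-2}\le2$.

Then $\ell$ is $j$-feasible, while $\ell-3Q^{-2}$ is not $(j+1)$-feasible. Let $i_0$, $z_0\in Z_{i_0}$ and $h=R^{j+1}e$, with $|e|=1$, witness the latter fact. Translate $z_0$ to the origin and divide both coordinates by $R^j$. It suffices to find the ball in these coordinates.

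Since $p\ge2$, every $h\in\mathbb R^p$ is a sum of $\nu(h)=\max\{2,\lceil|h|\rceil\}\le|h|+2$ unit vectors. Call a finite sequence $(h_i,y_i)$ a *route* if, with $\sigma_i=|h_i|+2$,
$$\sum\sigma_i\le2R,\qquad\|y_i\|\le\ell\sigma_i,\qquad\sum(h_i,y_i)\in Z_{i_0+T_j\sum\nu(h_i)}.$$
Since $2RT_j=T_{j+1}$, our choices give two facts.

(a) A route, possibly empty, can be prolonged with any prescribed $h$, provided that $\sum\sigma_i\le2R$ remains true.

(b) If a route has $\sum h_i=Re$, then $\|\sum y_i\|\ge\ell R-3Q$.

*Step 3: transversal moves.* Put $t_i=2^{-i-2}R$. Fix a one-term route $(t_0e,y_0)$ and let $v=y_0/\sigma_0$. Consider a continuation with increments

$$h_i=\tau_ie+Q^2k_i,\qquad k_i\perp e,\quad|k_i|\le1,\quad1\le i\le s,\tag{3.1}$$

where $1\le s\le m+1$, $\tau_i=t_i$ for $i<s$, and $t_s\le\tau_s\le3t_s$. Write $h_*=Re-\sum_{i=0}^sh_i$ and $\tau_*=\langle h_*,e\rangle$. Since $\sum_{i<s}t_i=R/2-2t_s$, we have $\tau_*\ge R/4$. The inequality $\sqrt{a^2+b^2}\le a+b^2/(2a)$ gives
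$$|h_i|\le\tau_i+2^{i+1}Q,\qquad|h_*|\le\tau_*+2s^2Q.$$
Consequently

$$\sum_{i=0}^s(|h_i|+2)+|h_*|+2\le R+9\cdot2^sQ\le2R.\tag{3.2}$$

By (a), all the increments (3.1) can be realized successively, and every resulting route can be completed by $h_*$. Apply (b) to the completed route, and estimate all terms other than $y_0$ and $y_s$ by the triangle inequality. In view of (3.2),
$$\|y_0+y_s\|\ge\ell(\sigma_0+\sigma_s)-21\cdot2^sQ.$$
We have $\min\{\sigma_0,\sigma_s\}\ge t_s$ and $2^sQt_s=Q^4/4$. Lemma 2.1 therefore gives $t_s\|y_s/\sigma_s-v\|\le7KQ^2$. Since $0\le\sigma_s-\tau_s\le Q^2+2$, we conclude that

$$\|y_s-\tau_sv\|\le21KQ^2+2(Q^2+2)\le MQ^2.\tag{3.3}$$

*Step 4: reduction of the dimension.* For $0\le l\le m$, let $Z_l'\subset e^\perp\times X$ consist of the pairs

$$(k,w)=\Big(\sum_{i=1}^sk_i,\ \frac1{MQ^2}\sum_{i=1}^s(y_i-t_iv)\Big),\qquad0\le s\le l,\tag{3.4}$$

that arise from routes as in Step 3 with $\tau_i=t_i$ for all $i$. By (3.3), this is a chain of length $m$. Apply $(*)_{p-1}$ with $\varepsilon'$. We obtain a ball $U\subset e^\perp$ of radius $r'\ge1/\varepsilon'$ and an affine mapping $\alpha'$. Since $|k|\le m$ in (3.4), also $r'\le m$.

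Let $k\in U$ and $|\tau-R/2|\le t_{m+1}$. Choose a route with $s\le m$ whose pair (3.4) satisfies $\|w-\alpha'(k)\|\le\varepsilon'r'$. Prolong it with the increment $\tau_{s+1}e$, where
$$\tau_{s+1}=\tau-R/2+2t_{s+1}\in[t_{s+1},3t_{s+1}].$$
We reach a point $(\tau e+Q^2k,x)\in Z_n$. Define the affine mapping
$$\alpha(\tau e+Q^2k)=y_0+(\tau-t_0)v+MQ^2\alpha'(k).$$
By (3.3),
$$\|x-\alpha(\tau e+Q^2k)\|\le MQ^2(1+\varepsilon'r')\le\varepsilon Q^2r'.$$
Finally $t_{m+1}\ge mQ^2\ge Q^2r'$, so the points $\tau e+Q^2k$ cover a ball of radius $Q^2r'\ge1/\varepsilon$. This proves $(*)_p$. $\square$

The next theorem is the converse of this reduction. For $q=2$, one more parameter allows doubly exponentially more levels, at the cost of a constant factor.

**Theorem 3.2.** *Let $p\ge2$, $n\ge1$ and $L\ge1$. Suppose that there is an $(n,W,L)$-model on $\mathbb R^{p-1}$. Then there is an $(N,4W+37,CL)$-model on $\mathbb R^p$ in each of the following cases:*

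(i) *$q=2$ and $N=2^{2^n}$, with $C$ an absolute constant;*

(ii) *$q>2$, $2^{1-n}\le q-2$ and $N$ is arbitrary, with $C$ depending only on $q$ and $n$.*

*Proof.* Below, $C$ denotes constants with the stated dependence. To every path $\gamma$ we shall assign a $CL$-Lipschitz curve $x^\gamma:[0,\infty)\to Y_p$ such that $x^\gamma(t)$ is $(4W+37)$-adapted to $\gamma(t)$ on $\{0,\dots,N-1\}$ and depends only on $\gamma|_{(-\infty,t]}$. Then
$$\Psi^*(\lambda)=\{x^\gamma(t):\gamma\text{ is a path},\ t\ge0,\ \gamma(t)=\lambda\}$$
is the required model. Indeed, a path can be redirected after time $t$ so that it runs straight to $\lambda'$ at unit speed, and this does not change $x^\gamma(t)$.

Put $A=2^n$, $\kappa=1/A$ and $\sigma_b=A^b$. For $0\le b<\lceil N/n\rceil$, the $b$-th *block* consists of the levels $bn\le j<(b+1)n$. We construct the blocks separately and delete the levels $j\ge N$ at the end.

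*Step 1: two approximations of the path.* Put $\theta_I=h_Id_I^{1-\kappa}$, so that $h_Id_I\le\theta_I\le h_I$. Define
$$\xi_b=\sum_{h_I\ge\sigma_b,\ \theta_I\ge\sigma_{b-1}}c_I\psi_I,\qquad\zeta_b=\sum_{\theta_I\ge\sigma_{b+1}}c_I\psi_I.$$
The curve $\xi_b$ will supply positions and $\zeta_b$ will supply directions. Both are affine on $\sigma_b$-cells, and their values up to time $t$ depend only on $\gamma$ up to time $t$.

If $h_I\ge\sigma_b$ and $\theta_I<\sigma_{b-1}$, then $d_I\le(\sigma_{b-1}/h_I)^{1+\kappa}$. By (2.4),
$$|\xi_b-\gamma_{\sigma_b}|\le16\sigma_{b-1}\sum_{i\ge0}2^{-i\kappa}\le32\sigma_{b-1}/\kappa=32\sigma_b.$$
Lemma 2.2(i), followed by comparison of the endpoints of a $\sigma_b$-cell, gives

$$|\xi_b-\gamma|\le35\sigma_b,\qquad|\xi_b'|\le71.\tag{3.5}$$

*Step 2: two estimates over all finer blocks.* Fix a block $b_0$, put $T=\sigma_{b_0}$, and let $J$ be the union of two adjacent $T$-cells. For a step function $g$, define the seminorm
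$$V(g)=\sup\Big(\sum_i|g(t_i)-g(t_{i-1})|^{q-1}\Big)^{1/(q-1)},$$
where the supremum is over finite increasing sequences in $J$. We claim that

$$\sum_{b<b_0}\int_J|\xi_b'-\zeta_b'|^2\le CT,\tag{3.6}$$

$$\sum_{b<b_0}\sigma_{b+1}V(\zeta_b')^{q-1}\le CT.\tag{3.7}$$

Call $I$ *long* if $h_I>T$. The remaining terms that matter on $J$ belong to $\mathcal I(J)$. By (2.4) and $d_I\le\theta_I/h_I$,

$$\sum_{I\text{ long},\ \theta_I<\sigma_{b+1}}|c_I\psi_I'|\le16\sigma_{b+1}/T.\tag{3.8}$$

Every term of $\xi_b-\zeta_b$ has $\sigma_{b-1}\le\theta_I<\sigma_{b+1}$. By (3.8), the long terms contribute at most $CT$ to (3.6). Each $I\in\mathcal I(J)$ occurs for at most two values of $b$, so these terms also contribute at most $CT$, by Lemma 2.2(ii) and (iii). This proves (3.6).

The long part of $\zeta_b'$ is obtained from $\gamma_{2T}'$ by removing the terms in (3.8). It is therefore bounded by $19$, and it has at most one jump in $J$. Since $\sum_{b<b_0}\sigma_{b+1}\le2T$, its contribution to (3.7) is at most $CT$.

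On $J$, the rest of $\zeta_b'$ is $g_b=\sum_hg_{b,h}$, where $h$ runs over the powers of $2$ in $[\sigma_{b+1},T]$, and $g_{b,h}$ is the sum of $c_I\psi_I'$ over the $I\in\mathcal I(J)$ with $h_I=h$ and $\theta_I\ge\sigma_{b+1}$. For a step function $g$, the number $V(g)^{q-1}$ is at most $2^{q-1}$ times the sum of $|g|^{q-1}$ over its steps. Hence $V(g_{b,h})^{q-1}\le C\sum d_I^{q-1}$, with the sum over the same $I$.

In case (i), the triangle inequality gives
$$\sum_{b<b_0}\sigma_{b+1}V(g_b)\le C\sum_{I\in\mathcal I(J)}d_I\sum_{b:\ \sigma_{b+1}\le\theta_I}\sigma_{b+1}\le C\sum_{I\in\mathcal I(J)}d_I^{2-\kappa}h_I.$$
Considering $d\ge2^{-A}$ and $d<2^{-A}$ separately, we see that $d^{2-\kappa}\le2d^2+2^{-A}$ on $[0,1]$. There are at most $N=2^A$ scales $h\le T$, and at each of them the sum of $h_I$ over $\mathcal I(J)$ is at most $7T$. Thus (3.7) follows from Lemma 2.2(iii).

In case (ii), Hölder's inequality gives
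$$V(g_b)^{q-1}\le C\sum_h(h/\sigma_{b+1})^\kappa V(g_{b,h})^{q-1}.$$
Therefore
$$\sum_{b<b_0}\sigma_{b+1}V(g_b)^{q-1}\le C\sum_{I\in\mathcal I(J)}d_I^{q-1}h_I^\kappa\theta_I^{1-\kappa}=C\sum_{I\in\mathcal I(J)}d_I^{\,q-1+(1-\kappa)^2}h_I.$$
The last exponent is at least $q-2\kappa\ge2$, and (3.7) again follows from Lemma 2.2(iii).

*Step 3: one block in discrete time.* Let $\Psi$ be the given model. For each $u\in\mathbb R^p$, fix a linear mapping $\pi_u:\mathbb R^p\to\mathbb R^{p-1}$ with orthonormal rows and $\pi_uu=0$. Let $\Psi_{b,u}(\lambda)\subset Y_p$ consist of the vectors obtained from $y\in\Psi(\pi_u\lambda/\sigma_b)$ by placing $\sigma_by_{j,P}$ in the coordinate $(j+bn,\pi_u^{-1}(\sigma_bP))$. These vectors are $W$-adapted to $\lambda$ on the $b$-th block and have norm at most $\sigma_{b+1}$. Each of them is within $L|\pi_u(\lambda-\lambda')|$ of an element of $\Psi_{b,u}(\lambda')$. In particular, motion parallel to $u$ costs nothing.

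Fix $b$. Let $v_k$ and $u_k$ be the values of $\xi_b'$ and $\zeta_b'$ on $[(k-1)\sigma_b,k\sigma_b)$. We maintain two directions $u^\pm$, two vectors $y^\pm$ and a weight $s\in[0,1]$. Initially $u^\pm=0$ and $s=0$, and $y^-=y^+=f_{b,-1}=f_{b,0}$ is a fixed element of $\Psi_{b,0}(0)$. At step $k\ge1$ we proceed as follows, making all choices by rules fixed in advance.

1. Put $a_k=\min\{1,\max\{|u_k-u^-|,|u_k-u^+|\}\}$.
2. Move $y^\pm$ by at most $L\sigma_b|\pi_{u^\pm}v_k|$ to elements of $\Psi_{b,u^\pm}(\xi_b(k\sigma_b))$.
3. Replace $s$ by $\min\{1,s+a_k/A\}$, and put $f_{b,k}=(1-s)y^-+sy^+$.
4. If $s=1$, the current *phase* ends. Replace $(u^-,y^-)$ by $(u^+,y^+)$. Then set $u^+=u_k$, choose $y^+\in\Psi_{b,u_k}(\xi_b(k\sigma_b))$, and reset $s=0$.

The last operation does not change $(1-s)y^-+sy^+$. The vector $f_{b,k}$ depends only on $\gamma$ up to time $k\sigma_b$. By (3.5), $|\pi_{u^\pm}v_k|\le\min\{71,|v_k-u^\pm|\}$. The change of weight moves the output by at most $2\sigma_{b+1}a_k/A=2\sigma_ba_k$. Hence

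$$\|f_{b,k}-f_{b,k-1}\|\le73L\sigma_b\big(\min\{1,|v_k-u_k|\}+a_k\big).\tag{3.9}$$

For $k\ge0$ and $t\in[k\sigma_b,(k+1)\sigma_b)$, put $\omega_b(t)=\|f_{b,k}-f_{b,k-1}\|/\sigma_b$. We claim that there is a constant $\Lambda=CL^q$, independent of the path, such that

$$\sum_{b\le b_0}\int_{J_0}\omega_b^q\le\Lambda\sigma_{b_0}\tag{3.10}$$

for every block $b_0$ and every $\sigma_{b_0}$-cell $J_0\subset[0,\infty)$.

The term $b=b_0$ is controlled by $\omega_b\le146L$. For $b<b_0$, let $J$ be the union of $J_0$ and the preceding cell. Since $\min\{1,t\}^q\le t^2$, the first summand in (3.9) is controlled by (3.6).

For the second summand, split the indices $k\ge1$ with $k\sigma_b\in J_0$ into consecutive groups $K_1,K_2,\dots$ according to their phases. On each group, $\sum a_k\le A+1\le2A$. For $i\ge3$, the directions $u^\pm$ used on $K_i$ are the values of $u_k$ at the last indices of $K_{i-2}$ and $K_{i-1}$. So $\max_{K_i}a_k$ is at most the distance between two values of $u_k$ on $K_{i-2}\cup K_{i-1}\cup K_i$. Separating the three residue classes of $i$ modulo $3$, we obtain
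$$\sigma_b\sum_ka_k^q\le2\sigma_{b+1}\sum_i\max_{K_i}a_k^{q-1}\le2\sigma_{b+1}\big(2+3V(\zeta_b')^{q-1}\big).$$
Now (3.7) gives (3.10).

*Step 4: from average speed to pointwise speed.* Let
$$D_b=\Big\{t\ge0:\sum_{b'\le b}\omega_{b'}(t)^q\le2\Lambda\Big\}.$$
By (3.10) and Chebyshev's inequality, $D_b$ fills at least half of each $\sigma_b$-cell in $[0,\infty)$. For $t\in[k\sigma_b,(k+1)\sigma_b)$, define
$$\varphi_b(t)=\min\Big\{1,\frac2{\sigma_b}\operatorname{meas}\big(D_b\cap[k\sigma_b,t]\big)\Big\},\qquad x_b(t)=(1-\varphi_b(t))f_{b,k-1}+\varphi_b(t)f_{b,k}.$$
Since $\varphi_b$ tends to $1$ at the end of each cell, $x_b$ is continuous. It is piecewise affine, with $\|x_b'\|\le2\omega_b1_{D_b}$.

Put $x^\gamma=\sum_bx_b$. Different blocks use disjoint coordinates. Considering the largest $b$ with $t\in D_b$, if there is one, we get
$$\|(x^\gamma)'(t)\|^q\le2^q\sum_b\omega_b(t)^q1_{D_b}(t)\le2^{q+1}\Lambda.$$
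Thus $x^\gamma$ is $CL$-Lipschitz. By construction, $x^\gamma(t)$ depends only on $\gamma|_{(-\infty,t]}$. Finally, $x_b(t)$ is a convex combination of four vectors, each of which is $W$-adapted to $\xi_b((k-1)\sigma_b)$ or to $\xi_b(k\sigma_b)$. By (3.5), these points are within $37\sigma_b$ of $\gamma(t)$. Since $\sigma_b\le2^j$ on the $b$-th block, $x^\gamma(t)$ is $(4W+37)$-adapted to $\gamma(t)$. $\square$

**Theorem 3.3.** (i) *For each $p\ge1$ there is $c_p>0$ with the following property. For every integer $n\ge1$, there are a finite-dimensional Euclidean space $X_n$ and a $1$-Lipschitz $\Phi:\mathbb B\to\mathcal C(X_n)$ for which every ball in $\mathbb B$ of radius at least $1/(c_p\operatorname{tow}_{2p-1}(n))$ is $c_pn^{-1/2}$-bent.*

(ii) *For $2<q<\infty$ and $p\ge2$, there are $c_q>0$ and a $1$-Lipschitz $\Phi:\mathbb B\to\mathcal C(\ell_q)$ for which every ball in $\mathbb B$ is $c_q$-bent.*

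*Proof.* Hyperplanes of $\mathbb R$ are points. The formula
$$x_{j,\{k2^j\}}(\lambda)=(2^j-|\lambda-k2^j|)_+,\qquad0\le j<n,\quad k\in\mathbb Z,$$
defines a single-valued $(n,2,(2n)^{1/q})$-model on $\mathbb R$. For $q=2$, repeated use of Theorem 3.2(i) gives an $(N,W,L)$-model on $\mathbb R^p$ with

$$N=\operatorname{tow}_{2p-2}(n),\qquad W=W(p),\qquad L=C^{p-1}\sqrt{2n}.\tag{3.11}$$

For $q>2$, fix $n$ with $2^{1-n}\le q-2$. Theorem 3.2(ii) then gives $(N,45,L)$-models on $\mathbb R^2$ for all $N$, with $L$ depending only on $q$.

We turn an $(N,W,L)$-model into a compact-valued mapping on $\mathbb B$. Multiply parameters, hyperplanes and values by $2^{-N}$, and index the levels by $i=N-j\in\{1,\dots,N\}$. Over $\mathbb B$, only hyperplanes with $d(0,P)\le1+W$ occur, and their distance functions form a totally bounded family on $\mathbb B$.

For each $i\ge1$, partition these hyperplanes, independently of $N$, into finitely many classes within which the distance functions differ by at most $2^{-i}$ on $\mathbb B$. Choose a representative of each class, and replace the level-$i$ coordinates in the class by their $\ell_q$-norm. This operation is $1$-Lipschitz. Its image lies in the compact set
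$$\mathcal K=\Big\{x:\sum_P|x_{i,P}|^q\le2^{-iq}\ \text{ for all }i\ge1\Big\}\subset\ell_q,$$
where $P$ now runs over the representatives. Taking closures of the values, we obtain an $L$-Lipschitz mapping $\Phi_N:\mathbb B\to\mathcal C(\mathcal K)$ that uses finitely many coordinates. For $x\in\Phi_N(\lambda)$ and $1\le i\le N$,

$$\max_Px_{i,P}\ge2^{-i}/W,\qquad x_{i,P}=0\ \text{ if }\ d(\lambda,P)>(W+1)2^{-i}.\tag{3.12}$$

Let $\mathbb B(\lambda_0,r)\subset\mathbb B$ with $r\ge(2W+3)2^{-N}$. Choose $i\in\{1,\dots,N\}$ such that $r/2<(2W+3)2^{-i}\le r$. Given $x\in\Phi_N(\lambda_0)$, choose $P$ with $x_{i,P}\ge2^{-i}/W$, and let $\nu$ be a unit normal to $P$. By (3.12), $d(\lambda_0,P)\le(W+1)2^{-i}$, and so $d(\lambda_0\pm r\nu,P)>(W+1)2^{-i}$. Hence the $(i,P)$-coordinate vanishes on both sets $\Phi_N(\lambda_0\pm r\nu)$. It follows that the ball is $\eta$-bent for the $1$-Lipschitz mapping $\Phi_N/L$, where
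$$\eta=\frac1{2W(2W+3)L}.$$
Together with (3.11), this proves (i).

For (ii), the space $\mathcal C(\mathcal K)$ is compact. By the Arzelà–Ascoli theorem, a subsequence of $(\Phi_N)$ converges uniformly to an $L$-Lipschitz mapping. The limit satisfies (3.12) for every $i\ge1$, so the preceding argument applies to every ball. This settles $p=2$. For $p>2$, compose with an orthogonal projection onto $\mathbb R^2$. $\square$

**Theorem 3.4.** (i) *Let $X$ be an infinite-dimensional Banach space that is $2$-uniformly convex with constant $K$, and let $p\ge1$. There are positive constants $C=C(p,K)$, $c=c(p)$ and $\varepsilon_0=\varepsilon_0(p)$ such that*
$$\frac1{\operatorname{tow}_{2p-1}(C\varepsilon^{-2})}\le r_{p,X}(\varepsilon)\le\frac1{\operatorname{tow}_{2p-1}(c\varepsilon^{-2})},\qquad0<\varepsilon\le\varepsilon_0.$$

(ii) *Let $p\ge2$, $1<q<\infty$, and $X=\ell_q$ or $X=L_q[0,1]$. Then $r_{p,X}(\varepsilon)>0$ for all $\varepsilon>0$ if and only if $q\le2$.*

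*Proof.* The first inequality in (i) is Theorem 3.1. By Dvoretzky's theorem [8], every finite-dimensional Euclidean space admits a linear mapping $U$ into $X$ with $\frac12|x|\le\|Ux\|\le|x|$. Take $\Phi$ from Theorem 3.3(i) with $n=\lfloor c_p^2/(17\varepsilon^2)\rfloor$. Then $U\Phi$ is $1$-Lipschitz, and the balls described there are $\frac12c_pn^{-1/2}$-bent for it. By Remark 2.1, none of them is $\varepsilon$-affine. For small $\varepsilon$, (2.1) gives $c_p\operatorname{tow}_{2p-1}(n)\ge\operatorname{tow}_{2p-1}(n/2)$. This proves (i).

Part (ii) follows from Theorem 3.1 for $q\le2$. For $q>2$ it follows from Theorem 3.3(ii) and Remark 2.1, since $\ell_q$ embeds linearly and isometrically in $L_q[0,1]$. $\square$

We now return to the SPMQVI (2.2). The assumption in the first part of the next theorem is the conclusion of [6, Theorems 3.1 and 3.2].

**Theorem 3.5.** *For each $p\ge1$ there are positive constants $C$, $c$ and $\varepsilon_0$ with the following properties.*

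(i) *Suppose that $\mathrm{Sol}$ has nonempty values and is $L$-Lipschitz, with $L>0$. Let $0<\varepsilon\le1$. Then every $p$-dimensional ball of radius $R$ in $\Omega$ contains a $p$-dimensional ball of radius*
$$r\ge R/\operatorname{tow}_{2p-1}(C\varepsilon^{-2})$$
*on which some affine mapping $\alpha$ satisfies $d(\alpha(\lambda),\mathrm{Sol}(\lambda))\le\varepsilon Lr$.*

(ii) *Let $H$ be infinite-dimensional and $0<\varepsilon\le\varepsilon_0$. There are a system (2.2) satisfying the hypotheses of [6, Theorem 3.2], with $\mathrm{Sol}$ $1$-Lipschitz, and a $p$-dimensional unit ball in $\Omega$ that contains no $\varepsilon$-affine ball for $\mathrm{Sol}$ of radius at least $1/\operatorname{tow}_{2p-1}(c\varepsilon^{-2})$.*

*Proof.* Part (i) is Theorem 3.1 for the Hilbert space $H\times H$, after rescaling.

For (ii), identify $\mathbb R^p$ with a subspace of $\Omega=H$, and let $P_{\mathbb B}$ be the metric projection of $H$ onto $\mathbb B$. Let $\Phi:\mathbb B\to\mathcal C(H)$ be any $1$-Lipschitz mapping. In (2.2) take
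$$A(x,\lambda)=F(x,\lambda)=G(x,\lambda)=\{x\},\qquad C(y,\lambda)=\Phi(P_{\mathbb B}\lambda),$$
$$N_1(a,b,c,d,\lambda)=a-c,\qquad N_2(f,q,\lambda)=f,\qquad\mu=1,$$
and let all other data be zero. Then $\mathrm{Sol}(\lambda)=\Phi(P_{\mathbb B}\lambda)\times\{0\}$.

All data are Lipschitz in $\lambda$, and both resolvents are the identity. In the notation of [6], we may take
$$\alpha_G=\alpha_{A,B}=\alpha_F=\ell_G=\ell_A=\ell_F=\ell_1=\ell_3=k_1=\rho=1,$$
while all the other Lipschitz constants in [6, (3.3)] can be arbitrarily small. The inequalities of [6, (3.3)] hold strictly when those constants are zero, and hence also when they are small and positive. It remains to choose for $\Phi$ the mapping used in the proof of Theorem 3.4(i). $\square$

**Remark 3.1.** The dimension of $X_n$ in Theorem 3.3(i) grows with $n$, and the examples are not required to have convex values. Theorem 3.1 applies to a fixed finite-dimensional Euclidean target and to convex-valued mappings, but we do not claim that its bound is optimal in those cases.

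## 4. Conclusion

For Lipschitz solution sets with $p$ parameters in an infinite-dimensional Hilbert space, the radius on which affine behavior with small relative error $\varepsilon$ can be guaranteed is the reciprocal of a tower of height $2p-1$, whose top entry is of order $\varepsilon^{-2}$. Systems of the form (2.2) attain this scale. The same scale is correct in $L_q$ for $1<q\le2$. In $L_q$ with $2<q<\infty$, two parameters already suffice to keep the relative error of a compact-valued Lipschitz mapping away from zero on every ball.
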